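# On the Square-Root Barrier in Constrained Open-World Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean constraints on an open-world probabilistic database turn the upper probability of a query into a budgeted optimization problem. For safe unions of conjunctive queries without self-joins, with one constrained relation, Friedman and Van den Broeck give a $1-1/e$ approximation. Its guarantee allows a failure probability of $1/e$ even when the best completion almost never fails. We show that for this class, in data complexity, the true limit is a square root. Fix a small $\delta$, and suppose the best completion fails with probability at most $\delta$. Then failure probability $0.66\sqrt\delta$ can be reached in polynomial time, while reaching $0.52\sqrt\delta$ is NP-hard, with open-world threshold $\lambda=1$ and a query depending on $\delta$. We also locate asymptotically where the ratio $1-1/e$ stops being optimal. Finally, for fixed $\lambda$, we show that the best exponent of $\delta$ is $1-\lambda/2+O(\lambda^2)$ unless P = NP.

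## 1 Introduction

A probabilistic database treats every tuple it does not list as false. Open-world probabilistic databases [Ceylan et al., 2016] instead allow each missing tuple any probability up to a threshold $\lambda$. Since this gives very loose answers, Friedman and Van den Broeck [2019] also bound the mean tuple probability of a relation. Computing the upper probability of a query then amounts to choosing the best $B$ tuples to add. They show that this can be NP-hard for a safe query. They also show that, for safe queries without self-joins, a greedy algorithm recovers a $1-1/e$ fraction of the possible increase in probability.

Open-world upper probabilities tend to be close to 1. The two constrained values in their motivating example are $0.96$ and $1-10^{-15}$, and both closed-world values are 0. For such instances the greedy guarantee is at most $0.64$. One might expect this to be unavoidable, since the objective is a coverage function, and beating $1-1/e$ for maximum coverage is NP-hard even when a perfect cover exists [Feige, 1998].

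In this work we show that the limit lies elsewhere. If the upper probability is $1-\delta$, then polynomial time reaches $1-\Theta(\sqrt\delta)$, and in the worst case no more unless P = NP. The lower bound comes from a family of safe queries built from Friedman and Van den Broeck's hard query $M_0$. It persists even if the algorithm may overspend the budget by any constant factor. The algorithm comes from a correlation inequality, and it uses tuple independence, which has no counterpart in general coverage problems.

Section 2 reviews the model. Section 3 presents the hard queries and the lower bounds. Section 4 gives the algorithm and identifies when the greedy ratio is optimal. Section 5 treats a fixed threshold $\lambda$, and Section 6 covers related work and open problems. All proofs are in the appendix.

## 2 Background

### 2.1 Probabilistic Databases

A *probabilistic database* $\mathcal P$ assigns rational probabilities to finitely many ground atoms, called tuples. A random *world* $\omega$ contains each tuple independently with its probability. A Boolean union of conjunctive queries (UCQ) is *safe* if its probability can be computed in time polynomial in the database [Dalvi and Suciu, 2012]. Throughout, the query is fixed and the database is the input.

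**Definition 1.** A UCQ is *admissible* if it is safe and has no self-joins, meaning that no relation symbol occurs twice in any one of its conjunctive queries.

### 2.2 Mean-Constrained Completions

We use the single-relation budget form of the mean tuple probability (MTP) constraint [Friedman and Van den Broeck, 2019, Section 3.3]. An *instance* consists of a database $\mathcal P$ over a finite domain, a rational threshold $\lambda\in(0,1]$, and an integer budget $B$ for a relation $R$. Let $\mathbf O$ be the set of $R$-atoms not listed in $\mathcal P$. All other atoms have fixed probabilities.

**Definition 2.** A *completion* is a vector $p\in[0,\lambda]^{\mathbf O}$ with $\sum_t p_t\le\lambda B$. Its *failure probability* $f(p)$ is the probability that the query $\mathsf Q$ is false when each $t\in\mathbf O$ is added with probability $p_t$. For $X\subseteq\mathbf O$ we write $f(X)=f(\lambda\mathbf 1_X)$. We set $f_0=f(\emptyset)$ and $f^*=\min_p f(p)$.

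Thus $1-f_0$ is the closed-world probability and $1-f^*$ is the upper probability.

Let $A_0$ be the event $\omega\models\mathsf Q$, and let $A_t$ be the event $\omega\cup\{t\}\models\mathsf Q$. These events are increasing in $\omega$. A match of an admissible query uses at most one $R$-tuple, so

$$f(p)=\mathbb E\Big[\mathbf 1_{\neg A_0}\prod_{t\in\mathbf O}\big(1-p_t\mathbf 1_{A_t}\big)\Big].\tag{1}$$

Pipage rounding [Ageev and Sviridenko, 2004] then shows that sets are as good as fractional completions.

**Lemma 1.** For an admissible query and any completion $p$, there is a set $X$ with $|X|\le B$ and $f(X)\le f(p)$. If $p$ is rational, $X$ can be found in polynomial time.

In this notation, the greedy guarantee of Friedman and Van den Broeck, which rests on Nemhauser et al. [1978], is

$$f(X_{\rm Greedy})\le f^*+\frac{f_0-f^*}{e}.\tag{2}$$

## 3 Hardness of Approximate MTP Query Evaluation

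### 3.1 Motivation

We want a query for which a good completion fails only when two rare accidents coincide, while a bad completion can fail after one. Suppose that the number of accidents is Poisson with a small mean $\mu$, and that each accident points to a random element of a coverage instance. We arrange the following behavior.

- With no accident, the query is true.
- With one accident, it is true exactly when an added tuple covers the indicated element.
- With two or more accidents, it is false.

For $\lambda=1$, a perfect cover then fails with probability about $\mu^2/2$. A completion that misses a $1/e$ fraction of the elements fails with probability about $\mu/e$.

Since UCQs are monotone, an accident must be a *shortage* of tuples, and yet it must name an element. We therefore use groups that normally contain many tuples, and declare an accident when a group has fewer than two. Given an accident, the group very likely has exactly one tuple left, and that survivor names the element.

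### 3.2 Formalization

**Definition 3.** Take a unary relation $G$, binary relations $U_{i,j}$ for $i\in[k]$ and $j\in[d]$, and a relation $R$ of arity $d+2$. Let

$$
\begin{aligned}
F_i(z)&=\bigvee_{j<j'}\exists x\,\exists y\;U_{i,j}(z,x)\wedge U_{i,j'}(z,y),\\
H_i(z)&=\bigvee_{j}\exists w\,\exists x_1\cdots\exists x_d\;R(z,w,x_1,\dots,x_d)\wedge U_{i,j}(z,x_j),\\
M_{k,d}&=\exists z\;G(z)\wedge\Big[\bigwedge_iF_i(z)\;\vee\;\bigvee_i\Big(H_i(z)\wedge\bigwedge_{i'\ne i}F_{i'}(z)\Big)\Big].
\end{aligned}
$$

Here $F_i$ says that group $i$ has no accident, and $H_i$ says that one of its tuples is covered. Apart from $z$ and $w$, the formula $F_i\vee H_i$ with $d=3$ is the query $M_0$. The variable $z$ provides independent copies of the construction, and $G$ scales their probabilities.

**Proposition 2.** Every $M_{k,d}$, written as a UCQ, is admissible.

All our lower bounds follow from one reduction.

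**Proposition 3.** Fix a rational $\lambda\in(0,1]$, reals $\mu,\varepsilon>0$ and $q\in(0,1]$, and integers $r,c\ge1$. Let

$$\varphi(u)=1-qe^{-\mu}\big(1+\mu(1-u)\big).$$

There are $k,d$ such that, for $M_{k,d}$ on instances with threshold $\lambda$ and $f_0\le\varphi(1)^r+\varepsilon$, it is NP-hard to distinguish the following cases:

- $f^*\le\varphi(1-\lambda)^r+\varepsilon$;
- $f(X)\ge\varphi(e^{-\lambda c})^r-\varepsilon$ for every $X$ with $|X|\le cB$.

Intuitively, $\varphi(u)$ is the failure probability of one copy when a random element is missed with probability $u$.

### 3.3 Lower Bounds

**Theorem 4.** Fix $\delta\in(0,1)$, $\varepsilon>0$ and an integer $c\ge1$. Let $\mu>0$ solve $1-e^{-\mu}(1+\mu)=\delta$. There is an admissible query for which, with $\lambda=1$, it is NP-hard to distinguish $f^*\le\delta$ from

$$f(X)\ge\delta+\mu e^{-\mu-c}-\varepsilon\quad\text{for every $X$ with }|X|\le cB.$$

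As $\delta\to0$, we have $\delta+\mu e^{-\mu-c}=(1+o(1))\,e^{-c}\sqrt{2\delta}$.

For $c=1$ the constant in front of $\sqrt\delta$ is $\sqrt2/e>0.52$. Overspending the budget changes this constant but leaves the square root in place.

The same queries show that guarantee (2) is exactly optimal on a whole region of parameters.

**Theorem 5.** Fix $0<\delta<\gamma<1$ with $\delta\ge\gamma+(1-\gamma)\ln(1-\gamma)$, and fix $\varepsilon>0$. There is an admissible query for which, on instances with $\lambda=1$ and $f_0\le\gamma$, it is NP-hard to distinguish $f^*\le\delta$ from $f^*\ge\delta+(\gamma-\delta)/e-\varepsilon$.

In particular, unless P = NP, no constant ratio above $1-1/e$ is achievable for all admissible queries.

## 4 Reaching the Square Root

### 4.1 On the Correlation of Added Tuples

Coverage is hardest when the optimum covers most elements exactly once. With independent tuples and small $f^*$, that situation is ruled out unless a few added tuples carry much of the weight. To see why, split an optimal set into halves $X_1$ and $X_2$. The inequality of Harris [1960] gives $f(X_1)f(X_2)\le f^*$. If the halves are equally good, each of them alone fails with probability at most $\sqrt{f^*}$.

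The next lemma is a sharper form of this observation. For a finite set $I$, order $2^I$ by inclusion and add a greatest element $\top$. We use the convention $0^0=1$, and write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$.

**Lemma 6.** Let $T$ be a nondecreasing function of finitely many independent bits, with values in $2^I\cup\{\top\}$. For $\xi\in[0,1/2]$, define

$$\nu=\Pr[T=\emptyset],\qquad W=\mathbb E\big[\xi^{|T|-1};\,T\notin\{\emptyset,\top\}\big],\qquad w_t=\mathbb E\big[\xi^{|T|-1};\,T\ne\top,\ t\in T\big].$$

Then

$$(1-\xi)W^2+2\nu W\le2\nu(1-\nu)+\sum_{t\in I}w_t^2.$$

The case $\xi=0$ is the strong Harris–Kleitman inequality of Gladkov [2024]. Taking $\xi=1/e$ also accounts for worlds in which several added tuples satisfy the query.

### 4.2 From Correlation to Approximation

For a *seed* $S\subseteq\mathbf O$ and $y\in[0,1]^{\mathbf O\setminus S}$, let $p^{S,y}$ give probability $\lambda$ to each $t\in S$, and probability $1-e^{-\lambda y_t}$ to every other $t$. This is the Poisson substitution of Dughmi et al. [2011]. By (1),

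$$g_S(y):=f(p^{S,y})=\mathbb E\Big[\mathbf 1_{\neg A_0}\prod_{t\in S}(1-\lambda\mathbf 1_{A_t})\cdot\exp\Big(-\lambda\sum_{t\notin S}y_t\mathbf 1_{A_t}\Big)\Big].\tag{3}$$

So $g_S$ is convex, and it can be evaluated by ordinary safe query evaluation.

> **Algorithm 1** (with accuracy parameter $\eta$)
>
> 1. For each $S\subseteq\mathbf O$ with $|S|\le\min(B,1/\eta)$, minimize $g_S(y)$ to within $\eta$, subject to $\sum_ty_t\le B-|S|$.
> 2. Round each resulting completion $p^{S,y}$ using Lemma 1.
> 3. Return the best set found.

Define

$$\Gamma(\delta)=\delta+\frac{\sqrt{\delta^2+2(1-1/e)\,\delta(1-\delta)}-\delta}{e-1}\;\le\;\delta+\sqrt{\frac{2\delta}{e(e-1)}}\;\le\;\delta+0.655\sqrt\delta .$$

**Theorem 7.** Fix an admissible query and $\varepsilon\in(0,1)$. On an instance of size $N$ with any threshold $\lambda$, Algorithm 1 with $\eta=\varepsilon^2/4$ runs in deterministic time $N^{O(1/\varepsilon^2)}$. It returns a set $X$ with $|X|\le B$ that satisfies both

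$$f(X)\le\Gamma(f^*)+\varepsilon\tag{4}$$

and

$$f(X)\le f^*+\frac{f_0-f^*}{e}-\frac{e-1}{e^2}\Big(f_0-\sqrt{2f^*}\Big)+\varepsilon.\tag{5}$$

Combining (4) with Theorem 4 gives the main result.

**Corollary 8.** Fix a sufficiently small $\delta>0$, and consider instances with $f^*\le\delta$. For every admissible query, a completion with failure probability at most $0.66\sqrt\delta$ can be found in polynomial time. For some admissible query, with $\lambda=1$, finding one with failure probability at most $0.52\sqrt\delta$ is NP-hard.

Table 1 shows that the bounds are also close at moderate values of $\delta$.

| $\delta$ | Guarantee (2) at $f_0=1$ | Achievable by Theorem 7 | NP-hard |
|---|---|---|---|
| 0.5 | 0.684 | 0.647 | 0.645 |
| 0.1 | 0.432 | 0.247 | 0.233 |
| 0.01 | 0.375 | 0.070 | 0.057 |
| 0.0001 | 0.368 | 0.0066 | 0.0052 |

*Table 1: Failure probabilities for admissible queries when $f^*\le\delta$ and $\lambda=1$. The last column uses Theorem 10(b) in the first two rows and Theorem 4 in the others.*

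Bound (5) supplies a converse to Theorem 5.

**Corollary 9.** Fix $0<\delta<\gamma<1$, and consider instances with $f_0\le\gamma$ and $f^*\le\delta$. On these, (2) guarantees failure probability at most $\delta+(\gamma-\delta)/e$.

- (a) If $\delta<\gamma^2/2$, this guarantee can be lowered in polynomial time for every admissible query, by a positive constant depending only on $\gamma$ and $\delta$.
- (b) If $\delta\ge\gamma+(1-\gamma)\ln(1-\gamma)$, no such improvement exists unless P = NP.

The boundary in (b) is $\gamma^2/2+O(\gamma^3)$. Hence, as $\delta\to0$, the greedy ratio stops being optimal at closed-world failure probability $(1+o(1))\sqrt{2\delta}$.

## 5 Completions with a Fixed Threshold

The lower bounds above use $\lambda=1$, whereas applications often choose a small threshold. A small threshold makes the problem easier, and the seeds become unnecessary.

**Theorem 10.** Fix a rational $\lambda\in(0,1]$.

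- (a) Suppose $\lambda<1$, and let $\rho=\lambda/\ln\frac1{1-\lambda}$. For every admissible query, a set $X$ with $|X|\le B$ and $f(X)\le f_0^{1-\rho}(f^*)^\rho+\varepsilon$ can be found in time polynomial in the instance size and $\log(1/\varepsilon)$.
- (b) For every $\delta\in(0,1)$ and $\varepsilon>0$, there is an admissible query for which it is NP-hard to distinguish $f^*\le\delta$ from $f^*\ge\delta^{(1-e^{-\lambda})/\lambda}-\varepsilon$.
- (c) Suppose $\mu=1-\lambda\in(0,1/6)$. For every integer $r\ge1$, there is an admissible query for which it is NP-hard to distinguish $f^*\le(2\mu^2)^r$ from $f^*\ge(\mu/3)^r$.

Call an exponent $\theta$ *achievable* if, for every admissible query and all sufficiently small fixed $\delta$, failure probability $\delta^\theta$ can be reached in polynomial time whenever $f^*\le\delta$. Let $\theta(\lambda)$ be the supremum of the achievable exponents at threshold $\lambda$. If P ≠ NP, Theorems 7 and 10 give, for $\lambda<1$,

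$$\max\Big\{\frac12,\ \frac{\lambda}{\ln\frac1{1-\lambda}}\Big\}\le\theta(\lambda)\le\frac{1-e^{-\lambda}}{\lambda}.$$

Thus $\theta(\lambda)=1-\lambda/2+O(\lambda^2)$. For example, $0.949\le\theta(0.1)\le0.952$. At the other end, part (c) gives $\theta(\lambda)\to1/2$ as $\lambda\to1$, so the square root is also the limiting behavior when added tuples remain uncertain.

## 6 Discussion, Future & Related Work

For admissible queries with one constrained relation, we have determined the order of the best achievable failure probability, and the asymptotic boundary of the region where $1-1/e$ is optimal. Three questions remain open. We have not determined the leading constant, which lies between $\sqrt2/e$ and $\sqrt{2/(e(e-1))}$. We do not know $\theta(\lambda)$ exactly for $0<\lambda<1$. Finally, our hard queries grow as $\delta$ shrinks, and so does the exponent in the running time of Algorithm 1. It would be interesting to know whether every admissible query has an $O(\sqrt\delta)$ guarantee in polynomial time when $\delta$ is part of the input.

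The closest work is Friedman and Van den Broeck [2019], which is the source of the model, of guarantee (2), and of the way $M_0$ keeps a multidimensional covering problem safe. Their hardness result concerns exact evaluation. We know of no published improvement of (2) for this model.

For general set systems, Feige [1998] proved that $1-1/e$ is optimal. Barman et al. [2021] extended this to concave coverage, obtaining the tight ratio $(1-e^{-\lambda})/\lambda$ when an element covered $j$ times earns $1-(1-\lambda)^j$. Lemma 11 in the appendix is a bounded-degree form of these hardness results, and its proof follows Feige's partition-system method. Those results concern the covered fraction, and their hard instances need not be positively correlated. The square root arises from having to realize them by monotone events on independent tuples.

Our algorithm combines the standard technique of partial enumeration with Poisson rounding [Dughmi et al., 2011] and pipage rounding [Ageev and Sviridenko, 2004]. Its analysis builds on Gladkov [2024] and on the two-copy principle of Gladkov and Zimin [2024]. Our contribution in Lemma 6 is a choice of kernel that matches the loss incurred by Poisson rounding.

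## A Proofs of Theorems, Lemmas, and Propositions

### A.1 Proof of Lemma 1

Suppose $p_s$ and $p_t$ both lie strictly between $0$ and $\lambda$. Replace them by $p_s+a$ and $p_t-a$. By (1), $f$ is a polynomial in $a$ of degree at most two whose $a^2$ coefficient is nonpositive. It is therefore minimized at an endpoint of the feasible interval, where one of the two coordinates is $0$ or $\lambda$.

Repeat until at most one coordinate is fractional, and raise that coordinate to $\lambda$. This does not increase $f$, and it respects the budget because $B$ is an integer. There are at most $|\mathbf O|$ steps, each using two evaluations of a safe query. ∎

### A.2 Proof of Proposition 2

Distribute conjunction over disjunction. Each resulting conjunctive query contains $G$ once, $R$ at most once, and one or two distinct symbols from each group. So there are no self-joins.

For safety, consider an arbitrary database. Different values of $z$ involve disjoint sets of tuples, so it suffices to compute the probability for a fixed $z$, which we omit from the notation. Splitting according to which $F_i$ fails, this probability is

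$$\Pr[G]\Big(\prod_i\Pr[F_i]+\sum_i\Pr[H_i\wedge\neg F_i]\prod_{i'\ne i}\Pr[F_{i'}]\Big).\tag{6}$$

The event $F_i$ says that at least two of the $d$ independent relations $U_{i,j}$ are nonempty, so its probability is computable in polynomial time. The event $H_i\wedge\neg F_i$ requires exactly one of them to be nonempty. Hence

$$\Pr[H_i\wedge\neg F_i]=\sum_j\Big(1-\prod_v\big(1-\Pr[U_{i,j}(v)]\,r_{j,v}\big)\Big)\prod_{j'\ne j}\Pr[U_{i,j'}\text{ is empty}],$$

where $r_{j,v}$ is the probability that some $R$-tuple with $x_j=v$ is present. Every term is computable in polynomial time. ∎

### A.3 Proof of Proposition 3

We first establish the form of coverage hardness that we need. For sets $(C_w)$ over a universe $V$ and a collection $X$ of indices, let $\deg_X(v)=|\{w\in X:v\in C_w\}|$ and

$$u(X)=\frac1{|V|}\sum_{v\in V}(1-\lambda)^{\deg_X(v)}.$$

**Lemma 11.** Fix $\lambda\in(0,1]$, $c_{\max}\ge1$ and $\eta>0$. There is an integer $s$ with the following property. Given an integer $B_0$ and a set system in which every set has at most $s$ elements and every element lies in at most $s$ sets, it is NP-hard to distinguish:

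- **Yes:** some $B_0$ sets cover $V$;
- **No:** $u(X)\ge e^{-\lambda|X|/B_0}-\eta$ whenever $|X|\le c_{\max}B_0$.

*Proof.* We use the standard hardness of regular Label Cover [Arora et al., 1998; Raz, 1998; Feige, 1998]. An instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. An edge $e=(a,b)$ is satisfied if $\pi_e$ sends the label of $a$ to the label of $b$. For every $\tau>0$ there are constant alphabets and constant degrees for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\tau$ fraction of the edges.

Let $V$ consist of the pairs $(b,\zeta)$, where $b$ is a right vertex and $\zeta$ maps $\Sigma'$ to the edges at $b$. For each left vertex $a$ and each $\sigma\in\Sigma$, let

$$C_{a,\sigma}=\{(b,\zeta):\ \zeta(\pi_e(\sigma))=e\text{ for some edge }e=(a,b)\}.$$

Let $B_0$ be the number of left vertices. Set sizes and element frequencies are bounded by a constant.

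Given a satisfying labeling, choose for each $a$ the set indexed by its label. If $b$ has label $\sigma'$, then $(b,\zeta)$ is covered by the set chosen at the left endpoint of $\zeta(\sigma')$. This gives the Yes case.

Now suppose that no labeling satisfies more than a $\tau$ fraction of the edges, and let $|X|\le c_{\max}B_0$. Put $\Sigma_a=\{\sigma:(a,\sigma)\in X\}$. For $e=(a,b)$, let $m_{e,\sigma'}$ count the $\sigma\in\Sigma_a$ with $\pi_e(\sigma)=\sigma'$. Define

$$y_{b,\sigma'}=\operatorname*{avg}_{e\ni b}\big(1-(1-\lambda)^{m_{e,\sigma'}}\big),\qquad \ell_b=\sum_{\sigma'}y_{b,\sigma'},\qquad y_b=\max_{\sigma'}y_{b,\sigma'}.$$

We have $\deg_X(b,\zeta)\le\sum_{\sigma'}m_{\zeta(\sigma'),\sigma'}$, and the values of a uniformly random $\zeta$ are independent. Therefore

$$\operatorname*{avg}_\zeta\,(1-\lambda)^{\deg_X(b,\zeta)}\ \ge\ \prod_{\sigma'}(1-y_{b,\sigma'})\ \ge\ e^{-\ell_b}-2y_b.\tag{7}$$

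The last step is trivial if $y_b\ge1/2$. Otherwise, the inequality $1-y\ge e^{-y-y^2}$ on $[0,1/2]$ bounds the product below by $e^{-\ell_b}(1-\ell_by_b)\ge e^{-\ell_b}-y_b$.

Since $1-(1-\lambda)^m\le\lambda m$, biregularity gives $\operatorname{avg}_b\ell_b\le\lambda|X|/B_0$.

To bound $y_b$, label each $b$ by a maximizing $\sigma'$, and label each $a$ uniformly from $\Sigma_a$ (arbitrarily if $\Sigma_a$ is empty). At least an $\operatorname{avg}_by_b$ fraction of the edges have the label of $b$ in $\pi_e(\Sigma_a)$. For any $L$, at most a $c_{\max}/L$ fraction of all edges have $|\Sigma_a|>L$. Each edge of the first kind with $|\Sigma_a|\le L$ is satisfied with probability at least $1/L$. Hence

$$\operatorname*{avg}_by_b\le c_{\max}/L+L\tau.$$

Choose $L$ and then $\tau$ so that this is at most $\eta/2$. Averaging (7) over $b$ and applying Jensen's inequality gives the No case. ∎

We now prove Proposition 3. Apply Lemma 11 with $c_{\max}=cr$ and $\eta=\varepsilon/(2r)$. Let $n=|V|$. We may assume that $n$ exceeds any given constant, since smaller instances can be solved by brute force.

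**The instance.** For a large integer constant $\Lambda$ chosen below, set

$$k=\lceil\mu e^\Lambda/\Lambda\rceil,\qquad m=k\Lambda^3,\qquad d=s^2m.$$

Each element shares a set with fewer than $s^2$ others. So we can greedily color $V$ with $s^2$ colors such that no set contains two elements of one color. Split each color class into $m$ nearly equal parts. This gives a partition $V_1,\dots,V_d$ with $|V_j|\le2n/m$ and $|C_w\cap V_j|\le1$.

For each $z\in[r]$, create the following block.

- The tuple $G(z)$ has a fixed rational probability within $\eta/2$ of $q$.
- For every $i\in[k]$, $j\in[d]$ and $v\in V_j$, the tuple $U_{i,j}(z,v)$ has probability $\Lambda/n$.
- For each set $C_w$, the atom $R(z,w,v_1,\dots,v_d)$ is open. Here $v_j$ is the element of $C_w\cap V_j$, or a dummy constant if there is none.

All other atoms are listed with probability 0. The arities are constant, so the database has polynomial size. The budget is $B=rB_0$.

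**One block.** Fix $z$, and let $X_z$ index the tuples added to this block. Let $Y_i\subseteq V$ consist of the elements whose tuple in group $i$ is present. The event $F_i$ fails exactly when $Y_i$ lies within a single part. Put

$$\alpha=\Pr[|Y_i|=1]=\Lambda(1-\Lambda/n)^{n-1},\qquad\beta=\Pr[\neg F_i,\ |Y_i|\ne1].$$

A union bound gives

$$\beta\le e^{-\Lambda}+\sum_j\binom{|V_j|}2\frac{\Lambda^2}{n^2}\le e^{-\Lambda}+\frac{\Lambda^2}m.$$

Given $|Y_i|=1$, the element of $Y_i$ is uniform in $V$, so $H_i$ holds with probability $1-u(X_z)$. Thus (6) equals

$$\Pr[G(z)]\Big((1-\alpha-\beta)^k+k(1-\alpha-\beta)^{k-1}\big(\alpha(1-u(X_z))+\beta'\big)\Big)$$

for some $\beta'\in[0,\beta]$.

Let $n\to\infty$ and then $\Lambda\to\infty$. Then $k\alpha\to\mu$ and $k\beta\to0$, and both powers of $1-\alpha-\beta$ tend to $e^{-\mu}$. None of these limits depends on $X_z$. We can therefore fix $\Lambda$ so that, for all large $n$ and all $X_z$, the block fails with probability within $\eta$ of $\varphi(u(X_z))$. The blocks are independent, so

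$$\Big|f(X)-\prod_{z=1}^r\varphi(u(X_z))\Big|\le r\eta.\tag{8}$$

**The gap.** On $[0,1]$, the function $\varphi$ is increasing and 1-Lipschitz, with values in $[0,1]$. Taking $X=\emptyset$ in (8) gives the bound on $f_0$.

In the Yes case, use a cover in every block. Then $u(X_z)\le1-\lambda$, so $f^*\le\varphi(1-\lambda)^r+\varepsilon$.

In the No case, let $|X|\le cB$ and put $c_z=|X_z|/B_0$, so that $\sum_zc_z\le cr$. Lemma 11 and (8) give

$$f(X)\ge\prod_z\varphi(e^{-\lambda c_z})-2r\eta.$$

The function

$$a\mapsto\varphi(e^{-\lambda a})=\big(1-qe^{-\mu}(1+\mu)\big)+q\mu e^{-\mu}e^{-\lambda a}$$

is a positive constant plus a decreasing exponential, so it is decreasing and log-convex. By Jensen's inequality, the product is at least $\varphi(e^{-\lambda c})^r$. ∎

### A.4 Proof of Theorem 4

Apply Proposition 3 with $\lambda=q=r=1$ and a parameter $\mu'$ slightly below $\mu$. Then $\varphi(0)=1-e^{-\mu'}(1+\mu')<\delta$. Moreover,

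$$\varphi(e^{-c})=\varphi(0)+\mu'e^{-\mu'-c}\to\delta+\mu e^{-\mu-c}\qquad\text{as }\mu'\to\mu.$$

Choose $\mu'$ close enough to $\mu$, and then choose the error in Proposition 3 small enough. The asymptotic form follows from $1-e^{-\mu}(1+\mu)=\mu^2/2+O(\mu^3)$. ∎

### A.5 Proof of Theorem 5

The function $\psi(\gamma)=\gamma+(1-\gamma)\ln(1-\gamma)$ is strictly increasing. So there are $\gamma'<\gamma$ and $\delta'<\delta$, arbitrarily close to $\gamma$ and $\delta$, with $\psi(\gamma')\le\delta'<\gamma'$. Set

$$\mu=\frac{\gamma'-\delta'}{1-\gamma'},\qquad q=(1-\gamma')e^\mu.$$

The condition $q\le1$ is equivalent to $\psi(\gamma')\le\delta'$. With these values, $\varphi(u)=\delta'+(\gamma'-\delta')u$. Apply Proposition 3 with $\lambda=r=c=1$ and a sufficiently small error. ∎

### A.6 Proof of Lemma 6

Define $h(0,0)=2$ and, for $i,j\ge1$,

$$h(0,j)=h(j,0)=\xi^{j-1},\qquad h(i,j)=(1-\xi)\xi^{i+j-2}.$$

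For all $i,j\ge0$ we have

$$h(i,j)\ge h(i+1,j)+h(i,j+1).\tag{9}$$

This is an equality if $i=0$ or $j=0$, and otherwise it follows from $2\xi\le1$.

Let $K(a,b)=h(|a|,|b|)$ if $a$ and $b$ are disjoint subsets of $I$. Let $K(a,b)=0$ if they intersect or if either is $\top$. Then $K$ is nonnegative and nonincreasing in each argument. We claim that, for $a\le a'$ and $b\le b'$,

$$K(a,b)-K(a',b)-K(a,b')+K(a',b')\ge0.\tag{10}$$

If $K(a',b)=0$, then $K(a',b')=0$, and (10) follows from monotonicity. The same holds if $K(a,b')=0$. This covers every case involving $\top$. For sets, telescoping reduces (10) to the case in which $a'$ and $b'$ each add one element. If neither middle term vanishes, the first three terms are $h(i,j)-h(i+1,j)-h(i,j+1)$ with $i=|a|$ and $j=|b|$, and (9) applies.

Let $T'$ be a copy of $T$ computed from independent bits. One coordinate at a time, replace the independent pair of bits by a single shared bit. Condition on all other bits. If the coordinate has bias $\pi$, the replacement changes $\mathbb E\,K(T,T')$ by $\pi(1-\pi)$ times an expression of the form (10), so the change is nonnegative. After all replacements the two copies coincide. Hence

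$$\mathbb E\,K(T,T')\le\mathbb E\,K(T,T)=2\nu.$$

On the other hand, give a pair of nonempty sets the weight $\xi^{|T|+|T'|-2}$. For independent copies, the total expected weight is $W^2$. Intersecting pairs contribute at most $\sum_tw_t^2$, by a union bound over a common element. Thus

$$\mathbb E\,K(T,T')\ge2\nu^2+2\nu W+(1-\xi)\Big(W^2-\sum_tw_t^2\Big).$$

Combining the two bounds proves the lemma. ∎

### A.7 Proof of Theorem 7

**Running time.** Since $1-e^{-\lambda y_t}\le\lambda y_t$, every $p^{S,y}$ considered is a completion. The function $f$ is multilinear, so each of its partial derivatives is a difference of two query probabilities. The value and gradient of $g_S$ can therefore be approximated in time polynomial in the instance size and the number of bits of precision.

The function $g_S$ is convex and 1-Lipschitz in each coordinate. The ellipsoid method [Grötschel et al., 1988] minimizes it to within $\eta$ in time polynomial in $N$ and $\log(1/\eta)$. We include in this error the cost of rounding $p^{S,y}$ down to rational values. There are $N^{O(1/\eta)}$ seeds.

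**A good seed.** By Lemma 1 there is a set $X^*$ with $|X^*|\le B$ and $f(X^*)=f^*$. Give each $t\in X^*$ an independent bit that is 1 with probability $\lambda$. Say that $t$ *fires* if its bit is 1 and $A_t$ holds.

For $S\subseteq X^*$, let $T_S=\top$ if $A_0$ holds or some member of $S$ fires. Otherwise, let $T_S$ be the set of members of $X^*$ that fire. Then $T_S$ is a nondecreasing function of independent bits, and

$$\Pr[T_S=\emptyset]=f^*,\qquad\Pr[T_S\ne\top]=f(S)\le f_0.$$

Start with $S=\emptyset$. While some $t$ has $\Pr[T_S\ne\top,\ t\in T_S]>\eta$, add it to $S$. Each addition lowers $f(S)$ by more than $\eta$. So the final $S$ has at most $1/\eta$ members, and Algorithm 1 tries it.

Write $T=T_S$. In Lemma 6, for any $\xi\in[0,1/2]$, we have $w_t\le\eta$. We also have $\sum_tw_t\le1$, because $j\xi^{j-1}\le1$ for all $j\ge1$. Hence

$$(1-\xi)W^2+2f^*W\le2f^*(1-f^*)+\eta.\tag{11}$$

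Let $y$ be the indicator vector of $X^*\setminus S$, which is feasible. It gives each of these tuples probability $1-e^{-\lambda}\ge\lambda(1-1/e)$. This is at least as good as keeping each firing tuple outside $S$ independently with probability $1-1/e$. So the returned set satisfies

$$f(X)\le g_S(y)+\eta\le\mathbb E\big[e^{-|T|};\,T\ne\top\big]+\eta.\tag{12}$$

**Bound (4).** Take $\xi=1/e$. The expectation in (12) is $f^*+W/e$. Solving (11) for $W$ gives

$$\frac We\le\frac{\sqrt{(f^*)^2+2(1-1/e)f^*(1-f^*)}+\sqrt\eta-f^*}{e-1}.$$

Therefore $f(X)\le\Gamma(f^*)+\sqrt\eta+\eta\le\Gamma(f^*)+\varepsilon$.

**Bound (5).** Take $\xi=0$, so that $W$ is the probability that $T$ is a singleton. Then (11) gives $(f^*+W)^2\le2f^*+\eta$. The expectation in (12) is at most

$$f^*+\frac We+\frac{f_0-f^*-W}{e^2}=\Big(1-\frac1e\Big)f^*+\frac{e-1}{e^2}(f^*+W)+\frac{f_0}{e^2}.$$

Therefore

$$f(X)\le\Big(1-\frac1e\Big)f^*+\frac{e-1}{e^2}\sqrt{2f^*}+\frac{f_0}{e^2}+\varepsilon,\tag{13}$$

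which rearranges to (5). ∎

### A.8 Proofs of Corollaries 8 and 9

For Corollary 8, apply (4) and Theorem 4 with $c=1$, taking $\varepsilon$ to be a sufficiently small multiple of $\sqrt\delta$.

For Corollary 9(a), the right side of (13) is increasing in $f^*$ and $f_0$, so we may replace them by $\delta$ and $\gamma$. The improvement over (2) is then $\frac{e-1}{e^2}(\gamma-\sqrt{2\delta})-\varepsilon$, which is positive for small $\varepsilon$. Part (b) follows from Theorem 5. ∎

### A.9 Proof of Theorem 10

(a) Run Algorithm 1 with accuracy $\varepsilon$ and only the seed $S=\emptyset$. Let $X^*$ be an optimal set and let $Z=\sum_{t\in X^*}\mathbf 1_{A_t}$. We have $e^{-\lambda}=(1-\lambda)^\rho$ and $0<\rho<1$. By (3) and Hölder's inequality,

$$g_\emptyset(\mathbf 1_{X^*})=\mathbb E\big[\mathbf 1_{\neg A_0}(1-\lambda)^{\rho Z}\big]\le f_0^{1-\rho}\,\mathbb E\big[\mathbf 1_{\neg A_0}(1-\lambda)^Z\big]^\rho=f_0^{1-\rho}(f^*)^\rho.$$

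(b) Fix $\delta'\in(0,\delta)$ and $\mu>0$. For all large $r$, the value

$$q=\frac{\big(1-(\delta')^{1/r}\big)e^\mu}{1+\lambda\mu}$$

lies in $(0,1]$ and gives $\varphi(1-\lambda)^r=\delta'$. As $r\to\infty$,

$$\varphi(e^{-\lambda})^r\to(\delta')^{\frac{1+\mu(1-e^{-\lambda})}{1+\mu\lambda}}.$$

The exponent tends to $(1-e^{-\lambda})/\lambda$ as $\mu\to\infty$. Choose $\delta'$ close to $\delta$, then $\mu$ large, then $r$ large. Apply Proposition 3 with $c=1$ and a sufficiently small error.

(c) Take $q=c=1$ and $\mu=1-\lambda$. Then

$$\varphi(1-\lambda)=1-e^{-\mu}(1+\mu)+\mu^2e^{-\mu}\le\tfrac32\mu^2<2\mu^2,\qquad\varphi(e^{-\lambda})\ge\mu e^{-\mu-\lambda}=\frac\mu e>\frac\mu3.$$

Apply Proposition 3 with a sufficiently small error. ∎
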